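# Optimal Quantum Pure Exploration for Finite- and Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fixed budget complexity of PAC pure exploration when bandit arms can be queried in quantum superposition. Finding an $\varepsilon$-optimal arm among $K$ with probability $1-\delta$ takes
$$\Theta\Big(\tfrac1\varepsilon\big(\sqrt{K\log(1/\delta)}+\log K\,\log(1/\delta)\big)\Big)$$
queries. The optimal error exponent is therefore of order $\varepsilon/\log K$. The classical exponent is $\varepsilon^2/K$, and a quadratic speedup would give only $\varepsilon/\sqrt K$. With infinitely many arms, coming within $\varepsilon$ of the top $\eta$-fraction takes
$$\Theta\Big(\tfrac{\log(1/\delta)}{\varepsilon}\big(\eta^{-1/2}+\log\log(1/\delta)\big)\Big)$$
queries. In both settings we also find the leading constant of the error exponent. In the second, the optimal failure probability after $N$ queries is $\exp(-(\frac\pi2+o(1))\,d_F N/\log N)$, where $d_F$ is the Fisher information distance that governs the classical rate of Gong and Sellke.

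## 1 Introduction

A pure exploration algorithm tests a collection of noisy options and then recommends one. A basic question is how much it costs to make the recommendation very reliable. With $K$ arms and classical samples, an $\varepsilon$-optimal arm is found with probability $1-\delta$ using $\Theta(K\varepsilon^{-2}\log(1/\delta))$ samples [EMM02, MT04]. Confidence is paid for once per arm.

Gong and Sellke [GS23] found a different behavior when infinitely many arms are drawn from a reservoir. The optimal fixed budget then grows as $\log(1/\delta)(\log\log(1/\delta))^2$. This settled a question of Grossman and Moshkovitz [GM16] about amplifying randomized search, where an arm is the output of a program and a reward is the verdict of a randomized test.

Programs and tests can be run in superposition, and quantum algorithms often avoid the logarithmic overheads of classical error reduction. One should therefore ask whether these two costs of confidence are inherent. The classical lower bounds do not say, because they track how often each arm has been sampled.

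We answer this question up to absolute constants in all parameters. The factor $K$ multiplying $\log(1/\delta)$ collapses to $\log K$. The superlogarithmic cost found by Gong and Sellke survives, with one factor of $\log\log(1/\delta)$ in place of two. The two remaining logarithms have a common cause in complex analysis.

### 1.1 Problem Formulation

We use the oracle of [WYLC21]. Arm $i$ is a unitary $O_i$ with
$$O_i|0\rangle=\sqrt{p_i}\,|1\rangle|v_i\rangle+\sqrt{1-p_i}\,|0\rangle|u_i\rangle ,$$
where $u_i,v_i$ are arbitrary unit vectors. A *query* applies $O=\sum_i|i\rangle\langle i|\otimes O_i$ or its inverse, possibly controlled. An $N$-query algorithm alternates $N$ queries with unitaries that do not depend on the arms, and then measures an index $i^*$. It may use classical randomness. Only queries are counted.

With $K$ arms, an algorithm is *$(\varepsilon,\delta)$-PAC* if $\mathbb P[p_{i^*}\ge\max_i p_i-\varepsilon]\ge1-\delta$ on every instance.

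In the infinite-armed problem the arms are i.i.d., and the algorithm may address any finite number of them. Let $\mu$ be the unknown law of $p_i$, and set $G_\mu^{-1}(x)=\inf\{\tau:\mu([0,\tau])\ge x\}$. An algorithm is *$(\eta,\varepsilon,\delta)$-PAC* if $\mathbb P[p_{i^*}\ge G^{-1}_\mu(1-\eta)-\varepsilon]\ge1-\delta$ for every reservoir.

**Theorem 1.1.** *For $K\ge2$ and $\varepsilon,\delta\in(0,1/4]$, the least budget of an $(\varepsilon,\delta)$-PAC algorithm is*
$$\Theta\left(\frac{\sqrt{K\log(1/\delta)}+\log K\,\log(1/\delta)}{\varepsilon}\right).$$

**Theorem 1.2.** *For $\eta\in(0,1/2]$ and $\varepsilon,\delta\in(0,1/4]$, the least budget of an $(\eta,\varepsilon,\delta)$-PAC algorithm is*
$$\Theta\left(\frac{\log(1/\delta)}{\varepsilon}\Big(\frac1{\sqrt\eta}+\log\log(1/\delta)\Big)\right).$$

To state the sharp constants, let $\theta(p)=\arccos(1-2p)$. The Fisher information distance is $d_F(\alpha,\beta)=|\theta(\alpha)-\theta(\beta)|$.

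**Theorem 1.3.**

*(a) Fix $\eta\in(0,1)$ and $0<\beta<\alpha<1$. Let $\delta_N$ be the minimax value of $\mathbb P[p_{i^*}<\beta]$ over $N$-query algorithms and reservoirs with $G^{-1}_\mu(1-\eta)\ge\alpha$. As $N\to\infty$,*
$$\log(1/\delta_N)=\Big(\frac\pi2+o(1)\Big)\frac{d_F(\alpha,\beta)\,N}{\log N}.$$

*(b) Fix $\varepsilon\in(0,1)$. Let $\delta_{N,K}$ be the minimax value of $\mathbb P[p_{i^*}<\max_ip_i-\varepsilon]$ with $N$ queries and $K$ arms. As $K\to\infty$, uniformly over $N\ge K\log^2K$,*
$$\log(1/\delta_{N,K})=\Big(\frac\pi2+o(1)\Big)\frac{\arcsin(\varepsilon)\,N}{\log K}.$$

The classical counterpart of (a) is $(\frac12+o(1))\,d_F(\alpha,\beta)^2N/\log^2N$ [GS23].

### 1.2 Further Notation

Throughout, $L=\log(1/\delta)$ and $\theta_i=\theta(p_i)$. The letters $c,C$ denote positive absolute constants, $\mathrm i=\sqrt{-1}$, and $|x|_{\mathbb T}$ is the distance from $x$ to $2\pi\mathbb Z$. Since $p=\sin^2(\theta/2)$,
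$$|p_i-p_j|\le\sin(|\theta_i-\theta_j|/2).\tag{1.1}$$

Let $Z$ flip the sign of reward $1$, let $R_0=2|0\rangle\langle0|-I$, and put $W_i=R_0O_i^\dagger ZO_i$. The vector $|0\rangle$ is a combination of eigenvectors of $W_i$ with eigenvalues $e^{\pm\mathrm i\theta_i}$ [BHMT02].

Give each arm a register in state $|0\rangle$. A *step* reads a pair $(i,b)$ with $b\in\{-1,0,1\}$, possibly in superposition, and applies $W_i^b$ to register $i$. It costs two queries: apply $R_0$ if $b=-1$, then $O^\dagger Z^{|b|}O$, then $R_0$ if $b=1$.

Our algorithms touch the arm registers only through steps. Their output law is thus a mixture, over signs $\varphi_i=\pm\theta_i$, of the law obtained when a step simply multiplies by $e^{\mathrm ib\varphi_i}$. In Sections 2 and 4 we fix the signs and use this description. Note that $|\varphi_i|_{\mathbb T}=\theta_i$.

### 1.3 Related Work

The $(\eta,\varepsilon,\delta)$ criterion is from [AAKA18]. Quantum pure exploration was studied in [CDKR20, WYLC21]. The latter finds an $\varepsilon$-optimal arm with $\sqrt K/\varepsilon$ queries times a polylogarithmic factor involving $K$ and $1/\delta$. Logarithmic overheads were recently removed from the related problems of ground energy estimation and ground state preparation [JW26, JSWW26]. However, repeating any constant-confidence algorithm $L$ times costs at least of order $\sqrt K L/\varepsilon$. At $\delta=e^{-K}$ this is $K^{3/2}/\varepsilon$, while Theorem 1.1 gives $K\log K/\varepsilon$.

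Small-error search with exact inputs was settled in [BCWZ99], and estimating one phase requires $\Omega(L/\varepsilon)$ queries [MW23]. The square root terms in our lower bounds follow readily from the methods of [BCWZ99]. To our knowledge, the logarithmic terms, the matching upper bounds and the sharp constants are new.

When each input is promised to be near $0$ or $1$, noise can be tolerated without logarithmic overhead [HMW03, BNRW07, BJY24, BJ25]. For polynomials, Sherstov [She13] obtained an additive overhead $O(L)$. Bandit means satisfy no such promise.

We borrow several techniques. Designing phase estimation through a window function is standard [IH09]. Doubly exponential windows, and the resulting $N/\log N$ rates in one variable, are familiar from quadrature [TM74, Sug97]. Our lower bounds start from the polynomial method [BBCMW01], and Lemma 3.3 is an extrapolation formula of Carleman type. Lemma 4.1 builds on the catalyst construction of [BY23, BJY24]; a different high-precision version of that construction appears in [ADSZZ26]. Storing a random oracle in purified form is as in [Zha19].

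### 1.4 Detailed Overview of Main Results

**Estimating all arms at once.** A classical algorithm must give some arm at most $N/K$ samples. A quantum algorithm can use a superposition of allocations in which every arm has a small amplitude of receiving most of the budget. Section 2 chooses these amplitudes so that large estimation errors cancel. The resulting algorithm is non-adaptive and treats all arms alike, yet it attains both constants in Theorem 1.3.

**Lower bounds by analytic continuation.** Output probabilities extend to complex angles, and grow by at most $e^{Ny}$ at height $y$. Within a strip of that height, a fraction of about $e^{-\pi\Delta/2y}$ of a function's logarithmic smallness persists at horizontal distance $\Delta$. In Section 3 we use this to move all arms, in effect, to a location where none may be output. With $K$ arms the critical height is $y\approx\pi\Delta/(2\log K)$.

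**Simulating exact access.** The remaining upper bounds come from a general theorem, proved in Section 4. An *exact query* to a table $m\in\mathbb Z_J^K$ is the map $|i,a\rangle\mapsto|i,a+m_i\rangle$.

**Theorem 1.4.** *Let $\varepsilon,\delta\in(0,1/4]$ and $J=\lceil\pi/\varepsilon\rceil$. Let $\mathcal B$ be a quantum algorithm making $Q\ge1$ exact queries to a table in $\mathbb Z_J^K$. There is an algorithm making $O((Q+L\log L)/\varepsilon)$ bandit queries with the following property. On every instance, its output is within total variation $\delta$ of the output of $\mathcal B$ on a random table that always satisfies*
$$|\sin^2(\pi m_i/J)-p_i|\le\varepsilon\quad\text{for all }i.$$

The term $L\log L$ cannot be improved, since the case $\eta=1/2$ of Theorem 1.2 is obtained with $Q=O(L)$.

## 2 The High Confidence Setting

### 2.1 A Doubly Exponential Window

For $A\ge1$, let $X_A$ have density proportional to $e^{-A\cosh x}$ on $\mathbb R$.

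**Lemma 2.1.** *For $x\ge3$, $t\in\mathbb R$ and $\gamma\in(0,\pi/2)$,*
$$\mathbb P[|X_A|>x]\le\exp(-Ae^x/4),\qquad |\mathbb E\, e^{-\mathrm itX_A}|\le C_\gamma e^{2A}e^{-\gamma|t|}.$$

*Proof.* The normalizing constant is at least $2e^{-2A}$, by integrating over $[-1,1]$. Hence the tail probability is at most
$$e^{2A}\int_x^\infty e^{s}\exp(-Ae^s/2)\,ds\le2\exp(2A-Ae^x/2),$$
which gives the first bound. For the second, move the contour to $\operatorname{Im}s=\pm\gamma$ and use $|e^{-A\cosh(s\pm\mathrm i\gamma)}|\le e^{-\cos\gamma\cosh s}$. ∎

### 2.2 The Algorithm for High Confidence

Fix a random variable $Y$, independent of $X_A$, with a smooth density supported in $[-1,1]$. Given $A\ge1$, $r\in(0,1]$ and $\lambda\ge3/r$, let $\psi$ be the density of $rY+X_A/\lambda$ modulo $2\pi$. Define the unit vector $(a_t)_{t\in\mathbb Z}$ by
$$\frac{\psi(x)}{\|\psi\|_2}=\frac1{\sqrt{2\pi}}\sum_ta_te^{\mathrm itx}.$$

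> **Algorithm 1.** Set $T=\lfloor N/2\rfloor$.
> 1. Prepare the normalized projection of $\big(\sum_ta_t|t\rangle\big)^{\otimes K}$ onto $\{\sum_i|t_i|\le T\}$.
> 2. Using $T$ steps, multiply $|t_1,\dots,t_K\rangle$ by $\exp(\mathrm i\sum_it_i\varphi_i)$.
> 3. Measure each register in the Fourier basis to get $\hat\varphi_i\in\mathbb R/2\pi\mathbb Z$.
> 4. Return an arm maximizing $\hat\theta_i=|\hat\varphi_i|_{\mathbb T}$.

In line 2, the pair $(i,b)$ for each step is computed from $(t_1,\dots,t_K)$ and then uncomputed. In line 3, a state $\sum_tc_t|t\rangle$ gives outcome density $|\sum_tc_te^{-\mathrm itx}|^2/2\pi$. This is implemented exactly by a Fourier transform of size $2T+1$ with a uniformly random offset. Note that $|\hat\theta_i-\theta_i|\le|\varphi_i-\hat\varphi_i|_{\mathbb T}$.

**Proposition 2.2.** *Let $\xi_1,\dots,\xi_K$ be i.i.d. with density $\psi^2/\|\psi\|_2^2$. For all $u\ge r$,*
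$$\mathbb P[|\xi_i|_{\mathbb T}\le2r]\ge c,\qquad\mathbb P[|\xi_i|_{\mathbb T}>u+r]\le C\exp(-Ae^{\lambda u}/4).\tag{2.1}$$
*Moreover, for every measurable set $E$ and $\gamma\in(0,\pi/2)$,*
$$\mathbb P[\varphi-\hat\varphi\in E]\le2\,\mathbb P[\xi\in E]+4e^{-\gamma N/\lambda}\Big(1+\frac{C_\gamma e^{4A}}{\lambda r}\Big)^K.\tag{2.2}$$

*Proof.* We have $\psi\le C/r$, so $\|\psi\|_2^2\le C/r$. By Lemma 2.1, $\psi$ gives mass at least $1/2$ to $[-2r,2r]$. Cauchy–Schwarz then gives $\int_{-2r}^{2r}\psi^2\ge1/(16r)$. The integral of $\psi^2$ over $|x|_{\mathbb T}>u+r$ is at most $\|\psi\|_\infty\mathbb P[|X_A|>\lambda u]$. Together these prove (2.1).

Put $y=\gamma/\lambda$. Smoothness of the density of $Y$ and Lemma 2.1 give
$$|a_t|^2\le C_\gamma e^{4A}\,r(1+r|t|)^{-4}e^{-2y|t|}.$$
Since $e^v\le1+ve^v$, it follows that $\sum_t|a_t|^2e^{2y|t|}\le1+C_\gamma e^{4A}/(\lambda r)$. By Markov's inequality, the squared norm $q$ removed in line 1 satisfies
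$$q\le e^{-yN}\big(1+C_\gamma e^{4A}/(\lambda r)\big)^K.$$

Without the projection, $\varphi-\hat\varphi$ would have exactly the law of $\xi$. The actual and unprojected states differ in norm by at most $\sqrt{2q}$. The left side of (2.2) is therefore at most $(\sqrt{\mathbb P[\xi\in E]}+\sqrt{2q})^2\le2\mathbb P[\xi\in E]+4q$. ∎

*Proof of achievability in Theorem 1.3.* For (a), write $\Delta=d_F(\alpha,\beta)$ and fix $r<\Delta/4$. Take
$$u=\Delta-3r,\qquad A=1,\qquad\lambda=\frac{\log N}{u},\qquad K=\Big\lceil\frac{N}{\sqrt{\log N}}\Big\rceil .$$
Suppose some arm with $p_i\ge\alpha$ has error at most $2r$, and every arm has error at most $\Delta-2r$. Then $\theta_{i^*}\ge\theta(\beta)$. Since $\mu([\alpha,1])\ge\eta$, Proposition 2.2 bounds the failure probability by
$$2(1-c\eta)^K+CKe^{-N/4}+4\exp\Big(-\frac{\gamma uN-O(K)}{\log N}\Big).$$
The last term dominates. Let $N\to\infty$, and then $r\to0$ and $\gamma\to\pi/2$.

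For (b), fix a small $r$ and take
$$u=\arcsin\varepsilon-r,\qquad A=\frac N{K\log^2K},\qquad\lambda=\frac{\log(K\log^2K)}u .$$
By (1.1), the algorithm succeeds if all errors are at most $\arcsin\varepsilon$. It thus fails with probability at most
$$CKe^{-N/4}+4\exp\big(-\gamma N/\lambda+O(N/\log^2K)\big).$$
Let $K\to\infty$, and then $r\to0$ and $\gamma\to\pi/2$. ∎

*Proof of the upper bound in Theorem 1.1 when $L\ge K$.* Take $r=u=\varepsilon/2$, $\gamma=1$, $A=L/K$ and $\lambda=\log(C_1K)/u$, with $C_1$ a large constant. The probability that some error exceeds $\varepsilon$ is at most
$$CKe^{-C_1L/4}+4e^{-N/\lambda+CL}.$$
This is at most $\delta$ for some $N=O(\lambda L)=O(L\log K/\varepsilon)$. Now apply (1.1). ∎

## 3 Lower Bounds for Fixed Budget

In this section each $O_i$ is the rotation of one qubit by the angle $\theta_i/2$. An algorithm addressing $K$ arms can be run for any $\theta\in\mathbb R^K$. Let $f_i(\theta)$ be the probability that it outputs $i$.

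Say a function has *type $N$* if it is a finite sum $\sum_wc_we^{\mathrm i\langle w,\theta\rangle}$ over real vectors $w$ with $\|w\|_1\le N$. The entries of a query are linear combinations of $1$ and the $e^{\pm\mathrm i\theta_j/2}$. So the final amplitudes have type $N/2$, and each $f_i$ has type $N$. Moreover $f_i\ge0$ on $\mathbb R^K$, and $\sum_if_i=1$ on $\mathbb C^K$.

### 3.1 Preliminary Lemmas from Complex Analysis

For $r,y>0$ we write $\kappa=\frac2\pi\arctan(r/y)$.

**Lemma 3.1.** *Let $f$ have type $N$, with $|f|\le1$ at real points, and let $\|\operatorname{Im}z\|_\infty\le y$. Then $|f(z)|\le e^{Ny}$. If also $|f(x)|\le e^{-L}$ for all real $x$ with $\|x-\operatorname{Re}z\|_\infty<r$, then $|f(z)|\le e^{Ny-\kappa L}$.*

*Proof.* The function $g(\zeta)=e^{\mathrm iN\zeta}f(\operatorname{Re}z+\zeta\operatorname{Im}z/y)$ has nonnegative frequencies, so it is bounded in the upper half-plane. Hence $\log|g(\mathrm iy)|$ is at most the Poisson integral of $\log|g|$ over $\mathbb R$. The Poisson kernel gives mass $\kappa$ to $(-r,r)$, and $g(\mathrm iy)=e^{-Ny}f(z)$. ∎

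**Lemma 3.2.** *Let $R>0$ and $D=\lceil eNR+L+1\rceil$. Let $P_i$ be the degree $D$ Taylor polynomial of $f_i$ at a real point $x$. Then $\sum_iP_i=1$, and*
$$\sum_i|f_i(z)-P_i(z)|\le\delta/3\qquad\text{for all complex }z\text{ with }\|z-x\|_\infty\le R.$$

*Proof.* The first claim follows from $\sum_if_i=1$. For any unimodular $c_i$, the function $f=\sum_ic_if_i$ has type $N$ and is bounded by $1$ at real points. By Lemma 3.1, $|f(x+\zeta(z-x))|\le e^{eNR}$ for $|\zeta|\le e$. Cauchy's estimates bound the Taylor remainder at $\zeta=1$ by $e^{eNR}\sum_{n>D}e^{-n}\le\delta/3$. Maximize over the $c_i$. ∎

The next lemma replaces evaluation at one point by integration over a distant segment. We write $\|\cdot\|$ for the total variation norm of a measure.

**Lemma 3.3.** *Let $x_-<\theta_0\le x_+-y$. Let $\Omega=[x_-,x_+]+\mathrm i[-y,y]$, let $E$ be its left side, and put $\omega=\frac12e^{-\pi(\theta_0-x_-)/2y}$.*

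*(i) Suppose $g$ is entire, $|g|\le M$ on $\Omega$, and $|g|\le m\le M$ on $E$. Then $|g(\theta_0)|\le m^\omega M^{1-\omega}$.*

*(ii) For each $t>0$ there are complex measures $\rho$ on $E$ and $\sigma$ on $\Omega$ with*
$$\rho(E)=1,\qquad\sigma(\Omega)=0,\qquad\|\rho\|\le2e^{t/\omega},\qquad\|\sigma\|\le2e^{-t},$$
*such that $\int g\,d\rho=g(\theta_0)+\int g\,d\sigma$ for every entire $g$.*

*Proof.* The harmonic function
$$h(z)=\cos\Big(\frac{\pi\operatorname{Im}z}{2y}\Big)\frac{\sinh(\pi(x_+-\operatorname{Re}z)/2y)}{\sinh(\pi(x_+-x_-)/2y)}$$
is at most $1$ on $E$ and vanishes on the other three sides. It satisfies $h(\theta_0)\ge\omega$. The maximum principle for $\log|g|+h\log(M/m)$ gives (i).

By (i) and the weighted AM–GM inequality,
$$|g(\theta_0)|\le e^{t/\omega}\sup_E|g|+e^{-t}\sup_\Omega|g|.$$
Apply the Hahn–Banach and Riesz theorems in $C(E)\oplus C(\Omega)$. They give $g(\theta_0)=\int g\,d\rho_0+\int g\,d\sigma_0$, with $\|\rho_0\|\le e^{t/\omega}$ and $\|\sigma_0\|\le e^{-t}$. Writing $\boldsymbol\delta_x$ for a point mass, take
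$$\rho=\rho_0+\sigma_0(\Omega)\boldsymbol\delta_{x_-},\qquad\sigma=\sigma_0(\Omega)\boldsymbol\delta_{x_-}-\sigma_0.\qquad∎$$

### 3.2 Finitely Many Arms

**Proposition 3.4.** *Let $0<y\le r$ and $a=\arcsin\varepsilon+r$, with $a+r\le\pi/2$. Put $\omega=\frac12e^{-\pi a/2y}$ and suppose $\omega K\ge4$. Every $(\varepsilon,\delta)$-PAC algorithm with $N$ queries satisfies*
$$\kappa\big(1-e^{-\omega K/4}\big)L\le\Big(1+\frac4{\omega K}\Big)Ny+\frac{25\log K}\omega.$$

*Proof.* Use Lemma 3.3 with $\theta_0=\pi/2$ and $x_\pm=\theta_0\pm a$. Consider $z\in\Omega^K$ with $z_i\in E$.

Suppose first that some $z_j$ lies on the right side of $\Omega$. Every real point at distance less than $r$ from $\operatorname{Re}z$ then has $p_j-p_i>\varepsilon$, so $f_i\le\delta$ there. Lemma 3.1 gives $|f_i(z)|\le e^{Ny-\kappa L}$.

Suppose next that $n$ of the other coordinates equal $\theta_0$. We claim that
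$$\log|f_i(z)|\le Ny-\kappa L\big(1-(1-\omega)^n\big).\tag{3.1}$$
For $n=0$ this is Lemma 3.1. For the inductive step, let one of the $n$ coordinates vary over $\Omega$. The bound for $n-1$ holds throughout $\Omega$, and the bound $Ny-\kappa L$ holds on its right side. The mirror image of Lemma 3.3(i) now gives (3.1).

Take $\rho,\sigma$ from Lemma 3.3(ii) with $t=4Ny/K+20\log K$. Then
$$1=\sum_i\int f_i\,d\rho^{\otimes K}.$$
In the $i$-th integral, replace $\rho$ by $\boldsymbol\delta_{\theta_0}+\sigma$ in every coordinate except $i$, and expand the product.

A term with fewer than $K/2$ factors of $\sigma$ has at least $K/4$ coordinates at $\theta_0$, so (3.1) applies. These terms have total variation at most $\|\rho\|(1+2e^{-t})^K\le e\|\rho\|$ altogether. In the remaining terms we use $|f_i|\le e^{Ny}$. With $\kappa'=\kappa(1-e^{-\omega K/4})$, we get
$$1\le2Ke^{t/\omega+Ny}\Big(e^{1-\kappa'L}+2^K(2e^{-t})^{K/2}\Big).$$
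Since $t/\omega\le tK/4$, the second summand contributes at most $2K\,8^{K/2}K^{-5K}\le1/2$. Therefore $\kappa'L\le Ny+t/\omega+\log(4eK)$, which implies the proposition. ∎

### 3.3 Infinitely Many Arms

The number of arms addressed is now not bounded in terms of $N$, so we cannot afford a factor of $K$. We instead regard the output probability as a polynomial in the reservoir.

**Proposition 3.5.** *Let $\beta<\alpha$, $\Delta=d_F(\alpha,\beta)$ and $0<y\le r$, with $[\theta(\beta)-2r,\theta(\alpha)+2r]\subseteq[0,\pi]$. Suppose an $N$-query algorithm has $\mathbb P[p_{i^*}<\beta]\le\delta$ whenever $G_\mu^{-1}(1-\eta)\ge\alpha$. Then*
$$\kappa L\le Ny+Ce^{\pi(\Delta+r)/2y}\log\frac{2+N(\Delta+r)+L}{1-\eta}.$$

*Proof.* Use Lemma 3.3 with $\theta_0=\theta(\alpha)$, $x_-=\theta(\beta)-r$ and $x_+=\theta_0+r$. Take $D$ and $P_i$ from Lemma 3.2 at the point $(\theta_0,\dots,\theta_0)$, with $R=\Delta+2r$.

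For a complex measure $\nu$ on $\Omega$ of total mass $1$, define
$$g(z_0;\nu)=\sum_i\int P_i(w_1,\dots,w_{i-1},z_0,w_{i+1},\dots,w_K)\prod_{j\ne i}d\nu(w_j).$$
Since $\sum_iP_i=1$,
$$\int g(z_0;\nu)\,d\nu(z_0)=1.\tag{3.2}$$

Fix $0\le k\le D$ and put $\tau=\frac{1-\eta}{2(k+1)}$. For $z=(z_0,\dots,z_k)\in E\times\Omega^k$ and $s\in[0,\tau]^{k+1}$, define
$$\nu_s=\boldsymbol\delta_{\theta_0}+\sum_{j=0}^ks_j(\boldsymbol\delta_{z_j}-\boldsymbol\delta_{\theta_0}),\qquad F(s;z)=s_0\,g(z_0;\nu_s).$$
Each monomial of $P_i$ involves at most $D$ variables. So $F$ is a polynomial in $s$ of degree at most $D+1$.

Let $\tilde F$ be defined in the same way with $f_i$ in place of $P_i$. It has type $N$ in $z$. For real $z$, it is the probability under reservoir $\nu_s$ that the output arm was drawn from the mixture component of weight $s_0$. Thus $\tilde F\in[0,1]$.

Moreover, $\tilde F\le\delta$ when $z\in[0,\pi]^{k+1}$ and $z_0<\theta(\beta)$, because $\nu_s$ puts mass greater than $\eta$ at $\theta_0$. Lemmas 3.1 and 3.2 now give, for $z\in E\times\Omega^k$,
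$$|F(s;z)|\le e^{Ny-\kappa L}+\delta/3\le2e^{Ny-\kappa L}.$$

Markov's polynomial inequality says that a polynomial of degree $n$ bounded by $M$ on $[0,\tau]$ has derivative bounded by $2n^2M/\tau$ there. Apply it once in each variable. With $B=4(D+1)^3/(1-\eta)$, the function $g_k(z)=\partial_{s_0}\cdots\partial_{s_k}F(0;z)$ satisfies
$$|g_k|\le2B^{k+1}e^{Ny-\kappa L}\quad\text{on }E\times\Omega^k.\tag{3.3}$$

Explicitly, $g_k$ is a sum over distinct indices $i,j_1,\dots,j_k$. Each term integrates $P_i$ against $\boldsymbol\delta_{z_0}$ in coordinate $i$, against $\boldsymbol\delta_{z_l}-\boldsymbol\delta_{\theta_0}$ in coordinate $j_l$, and against $\boldsymbol\delta_{\theta_0}$ elsewhere. Such terms vanish for $k>D$.

Take $\rho,\sigma$ from Lemma 3.3(ii) with $t=\log(8B)$. Expanding the product measure and using $\sigma(\Omega)=0$ gives
$$g(z_0;\rho)=g(z_0;\boldsymbol\delta_{\theta_0}+\sigma)=\sum_{k=0}^D\frac1{k!}\int g_k(z)\,d\sigma(z_1)\cdots d\sigma(z_k).$$
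Insert this into (3.2) with $\nu=\rho$, and apply (3.3):
$$1\le\|\rho\|\cdot2Be^{B\|\sigma\|}e^{Ny-\kappa L}\le e^{2t/\omega+Ny-\kappa L}.$$
Substituting the values of $t$ and $\omega$ completes the proof. ∎

### 3.4 Proofs of the Lower Bounds

*Proof of optimality in Theorem 1.3.* Fix $s\in(0,1)$ and a small $r$.

For (a), we may increase $\delta$ so that $L\le N$. Proposition 3.5 with $y=\pi(\Delta+r)/(2s\log N)$ gives
$$(1-o(1))L\le Ny+O(N^s\log N).$$
For (b), Proposition 3.4 with $y=\pi a/(2s\log K)$ has $\omega=K^{-s}/2$. It gives
$$(1-o(1))L\le(1+o(1))Ny+O(K^s\log K).$$
In both cases the last term is $o(Ny)$. Let $s\to1$ and $r\to0$. ∎

*Proof of the lower bounds in Theorems 1.1 and 1.2.* Put $\theta_0=\pi/2$. The means at angles $\theta_0\pm3\varepsilon$ differ from $1/2$ by more than $\varepsilon$.

**Step 1: $N\varepsilon\ge cL$.** With $K$ arms, let $g(x)=f_1(x,\theta_0,\dots,\theta_0)$ and $x_*=\theta_0+3\varepsilon$.

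With infinitely many arms, mark each arm independently with probability $0.4$. Give marked arms angle $x$ and the others angle $\theta_0$. Let $g(x)$ be the probability of returning a marked arm, and let $x_*=\theta_0$.

In both cases $g$ has type $N$ and takes values in $[0,1]$ on $\mathbb R$. Also $g(x_*)\ge0.4$, while $g\le\delta\le1/4$ on $[\theta_0-5\varepsilon,\theta_0-3\varepsilon]$. Bernstein's inequality $|g'|\le N$ gives $N\varepsilon\ge c$.

Apply Lemmas 3.1 and 3.3(i) at the point $x_*$, with $y=r=\varepsilon$ and $[x_-,x_+]=[\theta_0-4\varepsilon,x_*+\varepsilon]$. They give $0.4\le e^{N\varepsilon-cL}$. The two bounds together give the claim. In particular, Lemma 3.2 with $R=3\varepsilon$ has degree $D=O(N\varepsilon)$.

**Step 2: the square root terms.** Take the $P_i$ of Lemma 3.2 at $(\theta_0,\dots,\theta_0)$, with $R=3\varepsilon$.

With $K$ arms, set $\theta_1=\theta_0$ and $\theta_j=\theta_0-3\varepsilon+6\varepsilon x_j$ for bits $x_2,\dots,x_K$. Then $1-P_1$ approximates the OR of these bits within $4\delta/3\le1/3$. Approximating the OR of $n$ bits within $\delta'\le1/3$ requires degree $\Omega(\min\{n,\sqrt{n\log(1/\delta')}\})$ [BCWZ99, Wol08]. With Step 1 covering $L\ge K$, we obtain $N\varepsilon\ge c\sqrt{KL}$.

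With infinitely many arms, set $\theta_j=\theta_0-3\varepsilon+3\varepsilon x_j$ for i.i.d. $x_j\sim\mathrm{Ber}(s)$. Then
$$q(s)=\mathbb E\sum_i(1-x_i)P_i(\theta)$$
is a polynomial of degree at most $D+1$. It satisfies $q(0)=1$ and $|q|\le4\delta/3$ on $[\eta,1]$. The extremal property of Chebyshev polynomials gives
$$1\le\frac{4\delta}3\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^{D+1}.$$
Hence $N\varepsilon\ge cL/\sqrt\eta$.

**Step 3: the logarithmic terms.** With $K$ arms, Steps 1 and 2 already give $N\varepsilon\ge cL\log K$ if $K$ is bounded or $L\le\sqrt K$. Otherwise, apply Proposition 3.4 with $r=\varepsilon$ and $y=2\pi a/\log K$:
$$L\le\frac{CN\varepsilon}{\log K}+CK^{1/4}\log K.$$
The last term is at most $L/2$ for large $K$, so $N\varepsilon\ge cL\log K$.

With infinitely many arms, we may assume that $L$ is large and $N\varepsilon\le L\log L$. Apply Proposition 3.5 with $\alpha=1/2$, $\beta=1/2-\varepsilon$, $r=\varepsilon$ and $y=\pi(\Delta+r)/\log L$:
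$$L\le\frac{CN\varepsilon}{\log L}+C\sqrt L\log L.$$
Hence $N\varepsilon\ge cL\log L$. ∎

## 4 An Optimal Algorithm for All Parameters

### 4.1 Reduction to a Variable Budget

Call a step *active* on the subspace where $b\ne0$. Let $\mathcal C$ be a finite circuit made of steps and unitaries independent of the arms. Define $\mathcal C(z)$ by multiplying every step by $z$ on its active subspace. This is a polynomial in $z$, and it is unitary when $|z|=1$. Its norm for $|z|>1$ plays the role of an exponential moment of the number of active steps.

**Lemma 4.1.** *Suppose $\|\mathcal C(z)|0\rangle\|\le M$ whenever $|z|=e^y$. For any integer $T\ge1/y$, the state $\mathcal C(1)|0\rangle$ can be prepared, alongside a fixed ancilla state, with $12T$ steps and error $O(Me^{-3Ty})$.*

*Proof.* Write $\mathcal C(z)=G_nS(z)G_{n-1}\cdots S(z)G_0$ on a space $\mathcal H$. Here $S(z)=\Pi_0+z\Phi\Pi_1$, where $\Phi$ is a step, $\Pi_1$ projects onto its active subspace, and $\Pi_0=I-\Pi_1$.

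Work in the direct sum of $4T$ copies of $\mathcal H$, called slots, and $n$ copies of $\Pi_1\mathcal H$, called cells. In round $s=0,\dots,4T-1$, perform the following unitary operations.

1. Apply $G_0$ to slot $s$.
2. For $j=1,\dots,n$, exchange the $\Pi_1$-component of slot $s$ with the content of cell $j$, and then apply $G_j$ to slot $s$.
3. Apply $\Phi$ to all cells. Since the cells are direct summands, this takes one step.

Start with $|0\rangle/\sqrt T$ in each of the first $T$ slots and zero elsewhere. Let $x_{j,s}$ be the content of slot $s$ just after $G_j$ is applied. With $x_{j,-1}=0$, we have
$$x_{j,s}=G_j(\Pi_0x_{j-1,s}+\Phi\Pi_1x_{j-1,s-1}).$$
Consequently
$$\sum_sx_{n,s}z^s\equiv\frac{1+z+\dots+z^{T-1}}{\sqrt T}\,\mathcal C(z)|0\rangle\pmod{z^{4T}}.$$

Write $\mathcal C(z)|0\rangle=\sum_l\Psi_lz^l$. The component of the final state along the uniform superposition of the slots is
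$$v=\tfrac12\big(\mathcal C(1)|0\rangle-w\big),\qquad w=\sum_l\min\{1,(l-3T)_+/T\}\,\Psi_l .$$
By Cauchy's formula, $w$ is the average over $|z|=e^y$ of
$$\frac{z^{-3T-1}(1-z^{-T})}{T(1-z^{-1})^2}\;\mathcal C(z)|0\rangle .$$
The average of $|1-z^{-1}|^{-2}$ is $(1-e^{-2y})^{-1}$. Thus $\|w\|\le Me^{-3Ty}/(T\sinh y)\le Me^{-3Ty}$.

One round of amplitude amplification [BHMT02] uses this procedure or its inverse three times. It multiplies $v$ by $3-4\|v\|^2$ and the orthogonal component by $1-4\|v\|^2$. Since $\|v\|=\frac12+O(\|w\|)$, the result has error $O(\|w\|)$. ∎

### 4.2 Rounding a Phase

We construct a unitary that rounds $\varphi$ to a nearby multiple of $2\pi/J$. It first cancels the fractional part of the phase, after which ordinary phase estimation is exact. The fractional part is not continuous on the circle, so an extra qubit selects one of two charts.

Fix smooth, real, $2\pi$-periodic functions $H_0,H_1,H_2$ such that:

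- for $b\in\{0,1\}$, $H_b(x)=x$ when $|x-b\pi|\le5\pi/6$;
- $H_2(x)=0$ when $|x|\le\pi/3$, and $H_2(x)=\pi/2$ when $|x-\pi|\le\pi/3$.

For $\lambda\ge12$, let $h_b(x)=\mathbb E\,H_b(x+X_1/\lambda)$, with $X_1$ as in Lemma 2.1. On $\mathbb C^2\otimes\mathbb C^J$, define
$$U(x)=\exp\Big(-\mathrm i\sum_{b=0}^1\sum_{j=0}^{J-1}\frac jJ\,h_b(x)\,|b,j\rangle\langle b,j|\Big)\exp\big(-\mathrm ih_2(x)\,\mathsf Y\otimes I\big),$$
$$V(\varphi)=\mathsf F^\dagger\operatorname{diag}(e^{\mathrm ij\varphi})\,U(J\varphi)\,\mathsf F .$$
Here $\mathsf Y$ is the Pauli matrix and $\mathsf F$ is the Fourier transform on $\mathbb Z_J$.

Define $h_b^\circ$ and $V^\circ$ in the same way, but with $X_1$ conditioned on $|X_1|/\lambda\le\pi/12$. Lemma 2.1 gives
$$\|V(\varphi)-V^\circ(\varphi)\|\le C\exp(-e^{\pi\lambda/12}/4).\tag{4.1}$$

**Lemma 4.2.** *The state $V^\circ(\varphi)|0,0\rangle$ is supported on vectors $|b,m\rangle$ with $|\varphi-2\pi m/J|_{\mathbb T}\le2\pi/J$.*

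*Proof.* Put $x=J\varphi$. The branches $b=0,1$ have amplitudes $\cos h_2^\circ(x)$ and $\sin h_2^\circ(x)$. So branch $b$ occurs only if $|x-b\pi|_{\mathbb T}<3\pi/4$.

Averaging over a symmetric distribution preserves linear functions. On any branch that occurs, therefore, $h_b^\circ(x)\equiv x\pmod{2\pi}$ and $|h_b^\circ(x)|\le2\pi$. Thus $\varphi-h_b^\circ(x)/J=2\pi m/J$ for an integer $m$. Before the final Fourier transform, this branch is exactly a multiple of $|b\rangle\otimes\mathsf F|m\rangle$. ∎

**Lemma 4.3.** *There is an absolute constant $k$ such that the following holds with $y=1/(2kJ\lambda)$. Each of $V(\varphi_i)$ and $V(\varphi_i)^\dagger$, controlled on $i$, can be implemented to any desired accuracy by a finite circuit $\mathcal C$ with a fresh ancilla. On inputs where that ancilla is in its initial state, $\mathcal C(z)$ has norm at most $e^{C/\lambda}$ for $|z|=e^y$.*

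*Proof.* The factor $\operatorname{diag}(e^{\pm\mathrm ij\varphi})$ uses at most $J$ active steps, and so contributes at most $e^{Jy}$. It remains to treat $U(J\varphi)$; its adjoint is handled identically.

Write $U(x)=\sum_tU_te^{\mathrm itx}$, and consider the submultiplicative norm
$$\|U\|_*=\sum_t\|U_t\|(1+|t|)^2e^{|t|/\lambda}.$$
Smoothness of $H_b$ and Lemma 2.1 with $\gamma=1$ give $\|h_b\|_*\le C$. Exponentiating gives $\|U\|_*\le C_*$, for a constant $C_*$ independent of $J$ and $\lambda$. Fix an odd $k$ with $s=1/\sin(\pi/2k)\ge C_*$.

Let the ancilla consist of a counter and a qubit, in the state
$$|\chi\rangle=\Big(\sum_t\sqrt{\|U_t\|/s}\;|t\rangle+\sqrt{1-\textstyle\sum_t\|U_t\|/s}\;|\ast\rangle\Big)|0\rangle .$$
Define a unitary $\Gamma$ as follows. On counter value $t$, it applies $e^{\mathrm itJ\varphi}$ using $J|t|$ active steps, together with a one-qubit unitary dilation of the contraction $U_t/\|U_t\|$. On $\ast$, it flips the qubit. Then $\langle\chi|\Gamma|\chi\rangle=\sin(\pi/2k)\,U(J\varphi)$.

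Let $P=I\otimes|\chi\rangle\langle\chi|$. Since $U(J\varphi)$ is unitary, oblivious amplitude amplification [BCCKS14] shows that
$$\mathcal C=\big(-\Gamma(2P-I)\Gamma^\dagger(2P-I)\big)^{(k-1)/2}\,\Gamma$$
maps $|\xi\rangle|\chi\rangle$ to $U(J\varphi)|\xi\rangle|\chi\rangle$ for every $\xi$.

Let $\Lambda$ act as $J|t|$ on counter value $t$ and as $0$ on $\ast$. In $\mathcal C(z)$, each $\Gamma^{\pm1}$ is multiplied by $z^\Lambda$, which commutes with $\Gamma$. Put $z=e^\zeta$ and expand each reflection $2P-I$. Then $\mathcal C(z)P$ is a linear combination of products, with coefficients of total modulus at most $3^k$. Each product has at most $k$ factors, and each factor is a unitary independent of $\zeta$ times $e^{\zeta l\Lambda}P$, with $l\le k$.

For $0\le\operatorname{Re}\zeta\le y$, the bound on $\|U\|_*$ gives
$$\|e^{\zeta l\Lambda}P\|\le\sqrt2,\qquad\|\partial_\zeta e^{\zeta l\Lambda}P\|\le kJ.$$
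So $\|\partial_\zeta\,\mathcal C(e^\zeta)P\|\le CJ$. As $\mathcal C(e^\zeta)$ is unitary when $\operatorname{Re}\zeta=0$, we obtain $\|\mathcal C(z)P\|\le1+CJy\le e^{C/\lambda}$ for $|z|=e^y$.

Finally, make the circuit finite by treating all counter values $|t|>t_{\max}$ as $\ast$. The bounds above are unchanged. In the same expansion at $z=1$, each factor changes by at most twice the norm of that part of $\chi$. The error therefore tends to $0$, uniformly in $\varphi$, as $t_{\max}\to\infty$. ∎

### 4.3 Proof of Theorem 1.4

By deferring measurements, assume $\mathcal B$ is a unitary circuit. Give each arm a table register $\mathbb C^2\otimes\mathbb C^J$ in state $|0,0\rangle$. Replace each exact query by three operations, controlled on the queried index $i$:

1. Apply $V^\circ(\varphi_i)$ to table register $i$.
2. Add its $\mathbb Z_J$-value to the answer register.
3. Apply $V^\circ(\varphi_i)^\dagger$ to table register $i$.

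This equals operation 2 conjugated by $\bigotimes_jV^\circ(\varphi_j)$, since the factors with $j\ne i$ cancel. The conjugations also cancel between consecutive queries. The output law is therefore that of $\mathcal B$ on a table drawn by measuring $\bigotimes_jV^\circ(\varphi_j)|0,0\rangle$. By Lemma 4.2, every entry of this table satisfies $|\sin^2(\pi m_i/J)-p_i|\le\pi/J\le\varepsilon$.

Now take $\lambda=C\log(2+L+\log Q)$. Replace the $2Q$ uses of $V^\circ$ and its adjoint by the circuits of Lemma 4.3, each with its own ancilla. By (4.1), we can ensure that the final state changes by at most $\delta/2$.

The resulting circuit satisfies the hypothesis of Lemma 4.1 with $M=e^{CQ/\lambda}$ and $y=1/(2kJ\lambda)$. Its final state can thus be prepared within $\delta/2$ using
$$O\Big(\frac{Q/\lambda+L}y\Big)=O\big(J(Q+\lambda L)\big)$$
steps. Finally, $L\log(2+L+\log Q)\le L\log(2+L)+\log Q$, which gives the stated budget. ∎

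### 4.4 Finding a Good Arm

We use two facts about exact queries. A maximum of $n$ entries can be found with probability at least $1/2$ in $O(\sqrt n)$ queries [DH96]. If exactly $t$ of $n$ entries are marked and $t$ is known, a marked entry can be found with certainty in $O(\sqrt{n/t})$ queries [BHMT02].

Below, table entries are ordered by $\sin^2(\pi m_i/J)$, with ties broken by index. We apply Theorem 1.4 with parameters $\varepsilon/2$ and $\delta/2$.

*Proof of the upper bound in Theorem 1.2.* Take $CL$ disjoint groups of $\lceil1/\eta\rceil$ arms. Run maximum finding on each group and return the best entry found. This uses $Q=O(L/\sqrt\eta)$ exact queries.

Let $\alpha=G_\mu^{-1}(1-\eta)$. Each group independently contains an arm with $p_i\ge\alpha$ with probability at least $1-1/e$. Given the arms and the table, the searches succeed independently with probability at least $1/2$. So with probability $1-\delta/2$, the returned entry is at least $\alpha-\varepsilon/2$, and then $p_{i^*}\ge\alpha-\varepsilon$. Theorem 1.4 gives the claimed budget. ∎

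*Proof of the upper bound in Theorem 1.1 when $L<K$.* Put $l=\lceil L\rceil$. Run maximum finding on $CL$ independent random samples of $\lceil K/l\rceil$ entries each. Each run returns one of the top $l$ entries with probability at least $(1-1/e)/2$. With probability $1-\delta/2$, fewer than $l$ entries beat the best one found. Call those entries marked.

Following [Wol08], for $t=l,l-1,\dots,1$, run exact search as if $t$ marked entries remained. If it returns a marked entry, record and unmark it. By induction, at most $t$ remain at the start of iteration $t$, so all of them are recorded.

This finds the maximum of the table, which is an $\varepsilon$-optimal arm, using
$$Q=O\Big(L\sqrt{K/l}+\sum_{t\le l}\sqrt{K/t}\Big)=O(\sqrt{KL})$$
exact queries. Since $\log L\le\log K$, Theorem 1.4 completes the proof. ∎
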